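# Calibration Count Transport: Early Stopping Can Destroy Asymptotic Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport to the calibration label counts, as used by Conf-OT, is known to lose conformal coverage on a fixed catalog when the classifier sharpens with the sample size $n$. We determine when sharpening is needed. We consider iid data, positive class probabilities, one query, and the negative transported probability as the score. For every finite number $T\ge2$ of transport cycles, including the released default $T=3$, we construct a fixed population and a fixed, perfectly accurate classifier whose limiting coverage is below any prescribed positive number. In contrast, converged transport is asymptotically valid for every fixed classifier, and one cycle is valid under a second moment condition. For converged transport with uniform labels we also find the exact amount of sharpening required. Validity holds asymptotically over all classifiers with logit range at most $\beta_n$ if and only if $\beta_n-\frac12\log n\to-\infty$. When this difference tends to $+\infty$, worst-case miscoverage with $K$ classes tends to $\min\{1,K\alpha\}$. This halves the previously known sufficient range, and no further reduction is possible.

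## 1 Introduction

Conf-OT (Silva-Rodríguez et al., 2025) rescales pooled calibration and query probabilities toward the calibration label counts and then applies ordinary conformal ranking. The query contributes a row but no count, so its class is one unit short. Chopra (2026) showed that this can drive iid coverage to zero on a fixed catalog, even at convergence, when the correct logit receives a boost of $\log n+O(1)$. That paper notes two limits of the construction. The rate is only sufficient, and the example says nothing about a fixed classifier.

There is a natural reason to expect every fixed classifier to be safe. The missing count moves scores by order $1/n$, while sampling moves them by order $n^{-1/2}$. The larger effect should hide the smaller one.

This reasoning fails for every finite number of cycles other than one. Theorem 1 gives a fixed population and classifier for which the sampling fluctuations cancel in the relevant score differences, while the effect of the missing count survives. Limiting coverage can then be made arbitrarily small.

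Theorem 2 shows that such a failure is impossible at convergence, and at one cycle under a moment condition. Thus, over fixed laws with positive class probabilities and fixed bounded logits, **transport with one query is always asymptotically valid if and only if $T=1$ or $T=\infty$.**

At convergence, failure therefore needs sharpening. Theorem 5 locates the boundary at a logit range of $\frac12\log n$, up to a bounded additive term, for uniform labels. Its validity half holds for any fixed positive class probabilities. It requires no density assumption on the scores and no inflation of the threshold.

We first display the cancellation in exact fractions, then give the construction and the two validity results. Appendix A proves the small ball estimate used at convergence.

## 2 A cancellation at three cycles

Pair a main class with a rare companion class. Let $\zeta$ be the companion's count and $y$ the main class's quota, each divided by its nominal value. In a limiting form of the construction in Section 3, three cycles leave a main row with odds against its true label proportional to

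$$
O(\zeta,y)=\frac1y\cdot\frac{17+v}{18}\left(\frac34+\frac{9\zeta}{4(4+5v)}\right),\qquad v=\frac{\zeta^3}{y^2}.
$$

Direct expansion gives

$$
O(\zeta,1)=1+\frac{(\zeta-1)^3(5\zeta^3+15\zeta^2+33\zeta+28)}{24(4+5\zeta^3)},
\qquad
\frac{\partial\log O}{\partial\log y}(1,1)=-\frac56 .
$$

A sampling fluctuation of order $n^{-1/2}$ in $\zeta$ changes the odds by only order $n^{-3/2}$. Removing one count from the quota raises them by order $1/n$. Among many identical pairs, the query's own class therefore tends to have the worst main score.

This display ignores the interaction between pairs, which is unavoidable when all logits are finite. The proof below includes it.

## 3 Setup and a failure for a fixed classifier

**The procedure.** We use the setting of Chopra (2026). The calibration pairs $(X_i,Y_i)$, $i\le n$, and one target $(X_*,Y_*)$ are iid. There are $K\ge2$ classes, with probabilities $\pi_h>0$. Put $P=n+1$. Let $c$ be the calibration count vector and $N=c+e_{Y_*}$ the pooled count vector.

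A classifier supplies finite logits $z_h(x)$. Its kernel on the $P$ rows is $G_{ih}=\exp z_h(X_i)$. For a fixed pseudocount $a\ge0$, put $d_h=c_h+a$ and iterate

$$
b_1=\frac{d}{G^\top\mathbf 1},\qquad
b_{t+1}=\frac{d}{G^\top[1/(Gb_t)]},\qquad
p_i(h)=\frac{G_{ih}b_{T,h}}{(Gb_T)_i},
\tag{1}
$$

with coordinatewise division. Conf-OT uses $a=0$ and $T=3$. As $T\to\infty$, the probabilities converge to the unique fit of this form with column sums $Q=Pd/\sum_hd_h$ (see Knight, 2008). We denote that fit by $T=\infty$.

**Inclusive ranks.** The score is $-p_i(h)$. A label enters $C^{(T)}$ if fewer than $\lceil P(1-\alpha)\rceil$ calibration true-label scores are strictly below its query score. Equivalently, at least $\lfloor\alpha P\rfloor$ of them are greater than or equal to it. If some $d_h=0$, we return all labels. This event has exponentially small probability.

### 3.1 Every early stop after the first cycle can fail

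**Theorem 1 (Collapse without sharpening).** *Fix an integer $T\ge2$ and $\delta\in(0,1/2)$. There are a finite catalog, an iid law with $X=Y$, and finite logits, all independent of $n$, with the following properties. The softmax classifier always gives the correct label probability at least $1-\delta$. For every $\alpha\in(0,1)$ and $a\ge0$,*

$$
\limsup_{n\to\infty}\Pr\{Y_*\in C^{(T)}\}\le\delta/\alpha .
$$

*Proof.* We choose $\lambda\in(0,1/2)$, then a small $m>0$, then a large integer $L$. The parameters $\varphi,\theta\in(0,1)$ and $\chi>0$ will be functions of $\lambda$ and $m$. Constants $C$ depend only on $T$ and $\lambda$. Constants $C_m$ may also depend on $m$, but not on $L$.

**Step 1: the population and kernel.** There is a shared class $0$ and there are $L$ blocks. Block $g$ has a main class $(g,1)$ and a companion $(g,2)$. Put

$$
\sigma=\frac{(1-\theta)(1-\lambda)}{\lambda},\qquad Z=1+m+\sigma m,
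$$

$$
\pi_{(g,1)}=\frac1{LZ},\qquad \pi_{(g,2)}=\frac m{LZ},\qquad \pi_0=\frac{\sigma m}Z .
$$

Set

$$
A=\begin{pmatrix}1-\varphi&1-\theta\\ \varphi&\theta\end{pmatrix},\qquad
(\kappa_1,\kappa_2)=(1,m^{2T}),\qquad(\chi_1,\chi_2)=(\chi,1).
$$

Define a positive matrix, with rows indexed by the true class, by

$$
\begin{aligned}
\widehat G_{(g,s),(g',t)}&=A_{st}\mathbf 1\{g=g'\}+m^2\kappa_s\chi_t/L,&
\widehat G_{(g,s),0}&=\kappa_s,\\
\widehat G_{0,(g',t)}&=m^2\chi_t/L,&
\widehat G_{0,0}&=1 .
\end{aligned}
$$

To obtain $G$, multiply the companion rows by $m^{-T}$ and all other rows by $(\sigma m)^{T-1}$. Then multiply the companion columns by $\sqrt\varphi$ and column $0$ by $m$.

Column factors cancel from the probabilities in (1), so we omit them until Step 5. Row factors affect only the first column normalization.

**Step 2: an exact recursion.** One cycle maps class weights $\omega$ to

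$$
b_j=\frac{d_j}{\sum_h\omega_h\widehat G_{hj}},\qquad
\omega_h^+=\frac{N_h}{\sum_j\widehat G_{hj}b_j}.
$$

Initially, $\omega_h$ is $N_h$ times the row factor. Write $x_j=N_j/(P\pi_j)$ and $y_j=d_j/(P\pi_j)$. Index the cycles by $\tau=T-1,\dots,0$, the number that remain after the current one, and rescale:

$$
\omega_{(g,1)}=\frac{P(\sigma m)^\tau}{LZ}w_{g1},\qquad
\omega_{(g,2)}=\frac{Pm^{-\tau}}{LZ}w_{g2},\qquad
\omega_0=\frac{P(\sigma m)^{\tau+1}}{Z}w_0 .
$$

The recursion starts at $w=x$. We suppress the block index and use a bar for an average over blocks. Substitution gives

$$
b_{(g,1)}=m^\tau B_1,\qquad b_{(g,2)}=m^{\tau+1}B_2,\qquad b_0=(\sigma m)^{1-\tau}y_0/V_\tau,
$$

where

$$
B_t=\frac{y_t}{A_{2t}w_2+(\sigma m^2)^\tau(A_{1t}w_1+\chi_t\ell_\tau)}
\tag{2}
$$

and

$$
\begin{aligned}
V_\tau&=\bar w_1+\sigma mw_0+\sigma^{-\tau}m^{2T-2\tau}\bar w_2,\qquad \ell_\tau=m^2V_\tau,\\
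U_\tau&=y_0/V_\tau+\sigma^{\tau-1}m^{2\tau+1}(\chi\bar B_1+m\bar B_2).
\end{aligned}
$$

For $\tau\ge1$, the next weights are $w_0^+=x_0/U_\tau$ and

$$
\begin{aligned}
w_1^+&=\frac{x_1}{U_\tau+\sigma^{\tau-1}m^{2\tau-1}(A_{11}B_1+mA_{12}B_2)},\\
w_2^+&=\frac{x_2}{A_{21}B_1+mA_{22}B_2+\sigma^{1-\tau}m^{2T+1-2\tau}U_\tau}.
\end{aligned}
\tag{3}
$$

At $\tau=0$, a main row has true-label probability

$$
\frac{A_{11}+m^2\chi/L}{A_{11}+me^{\Phi}},\qquad
\Phi=\log\frac{A_{12}B_2+\sigma U_0}{B_1}.
$$

Main scores are therefore ordered by $\Phi$.

Equations (2) and (3) express $\Phi$ as a function of the block's four variables $(x_1,x_2,y_1,y_2)$ and the shared vector $F=(U_\tau,\ell_\tau)_{\tau<T}$. This function is the same for every block and does not depend on $L$.

Let $F^*$ and $V_\tau^*$ be the shared values when all $x_j=y_j=1$. They also do not depend on $L$. No negative power of $m$ appears in (2), (3), $V_\tau$ or $U_\tau$, so all these functions extend analytically to $m=0$. There $U_\tau^*=V_\tau^*=1$ and $\ell_\tau^*=0$.

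At $m=0$ with all $U_\tau=1$, equation (3) becomes $w_1^+=x_1$ and $w_2^+=x_2w_2/y_1$. With $v=x_2^T/y_1^{T-1}$, we obtain

$$
\Phi=\log\frac{\varphi v+(1-\varphi)x_1+\chi\ell_0}{(1-\varphi)y_1}
+\log\left(\sigma+\frac{(1-\theta)y_2}{\theta v+(1-\theta)x_1+\ell_0}\right).
\tag{4}
$$

**Step 3: cancelling the fluctuations.** Let $f(\xi_1,\xi_2)$ be the value of $\Phi$ at

$$
x_1=y_1=e^{\xi_2},\qquad x_2=y_2=e^{\xi_1+\xi_2},\qquad F=F^*.
$$

Multiplying the four block variables and every $\ell_\tau$ by one constant leaves $B_1$, $B_2$ and $\Phi$ unchanged. Hence $f$ depends on $\xi_2$ only through $e^{-\xi_2}m^2V_\tau^*$. At the origin this gives

$$
\partial_2f=-m^2\sum_\tau V_\tau^*\frac{\partial\Phi}{\partial\ell_\tau},
\qquad
\partial_1\partial_2f=O(m^2),\qquad \partial_2^2f=O(m^2).
\tag{5}
$$

We choose $(\varphi,\theta,\chi)$ to solve, at the origin,

$$
\partial_1f=0,\qquad\partial_1^2f=0,\qquad\sum_\tau V_\tau^*\frac{\partial\Phi}{\partial\ell_\tau}=0 .
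\tag{6}
$$

Put $q=T\theta-1$. At $m=0$, formula (4) shows that the three left sides are

$$
T\varphi-\lambda q,\qquad
T^2\varphi(1-\varphi)+\lambda\{q^2-T^2\theta(1-\theta)\}-\lambda^2q^2,\qquad
\chi-\lambda .
$$

After substituting $\varphi=\lambda q/T$, the second expression equals

$$
\lambda\{2(1-\lambda)q^2+2q-(T-1)\}.
$$

Since $T\ge2$, it has a simple root $q\in(0,(T-1)/2)$. This root gives $\theta\in(1/T,1)$ and $\varphi\in(0,\lambda/2)$.

The first equation is nondegenerate in $\varphi$, the reduced second equation in $q$, and the third in $\chi$. The Jacobian is therefore invertible. The implicit function theorem solves (6) for all small $m>0$, with parameters converging to those just found. By (5) and (6),

$$
\nabla f(0)=0,\qquad\|\nabla^2f(0)\|\le Cm^2.
\tag{7}
$$

The response to a missing count does not cancel. Let $\Gamma=-\partial\Phi/\partial\log y_1$, evaluated at unit block variables and $F=F^*$. At $m=0$, formula (4) gives

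$$
\Gamma=1+(T-1)(\varphi-\lambda\theta)=1-\frac{\lambda(T-1)}T>\frac12 .
$$

Thus $\Gamma\ge1/4$ for small $m$.

**Step 4: sampling.** Fix $m$ and $L$. Condition on $Y_*=(g,1)$ and $Y_1=(g',1)$ with $g\ne g'$. Put $\xi_g=(\log(x_{g2}/x_{g1}),\log x_{g1})$. For every class $j$,

$$
\log\frac{y_j}{x_j}=\frac{a-\mathbf 1\{Y_*=j\}}{P\pi_j}+o_p(1/P).
$$

Expand $\Phi_g$ and $\Phi_{g'}$ to second order. Terms involving only $F-F^*$ or $a$ cancel in the difference. The terms linear in $\xi$ vanish by (7). Writing $\mathcal J=\nabla^2f(0)$, and $M$ for the mixed derivative in $\xi$ and $F$, we get

$$
\frac P{LZ}(\Phi_g-\Phi_{g'})=\Gamma+\mathcal E_n+o_p(1),
$$

$$
\mathcal E_n=\frac P{LZ}\left[\tfrac12\xi_g^\top\mathcal J\xi_g-\tfrac12\xi_{g'}^\top\mathcal J\xi_{g'}+(\xi_g-\xi_{g'})^\top M(F-F^*)\right].
$$

By the multinomial central limit theorem, the vectors $\sqrt P\,\xi_g$, $\sqrt P\,\xi_{g'}$ and $\sqrt P(F-F^*)$ have a joint Gaussian limit. The limits of the first two have second moments at most $CL/m$.

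The vector $F$ is symmetric in the blocks. When all blocks agree, it is given by formulas that do not involve $L$. Its differential at $x=y=1$ is therefore a linear function of the block averages and of $(x_0,y_0)$, with coefficients independent of $L$. The variances of $\bar x_1$, $\bar x_2$ and $x_0$ are at most $C_m/P$, and $y-x=O_p(1/P)$. The limit of $\sqrt P(F-F^*)$ consequently has second moment at most $C_m$.

By (7) and Cauchy–Schwarz, $\mathcal E_n$ converges in law to a variable with mean absolute value at most $Cm+C_m/\sqrt L$. Markov's inequality and the portmanteau theorem give

$$
\limsup_n\Pr\{\Phi_{g'}\ge\Phi_g\}\le4\left(Cm+C_m/\sqrt L\right).
$$

The remaining configurations of $(Y_1,Y_*)$ have total probability at most $Cm+1/L$. Hence the limiting upper probability that calibration row $1$ scores at least as high as the target is at most $Cm+C_m/\sqrt L$.

Coverage requires $\lfloor\alpha P\rfloor$ such calibration rows. A second application of Markov's inequality yields

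$$
\limsup_n\Pr\{Y_*\in C^{(T)}\}\le\frac{Cm+C_m/\sqrt L}{\alpha}.
$$

**Step 5: confidence.** Restore the column factors. The softmax odds against the correct label are at most

- $\sqrt\varphi/(1-\varphi)+Cm$ on main rows;
- $\sqrt\varphi/\theta+Cm$ on companion rows;
- $(1+\chi)m$ on class $0$.

For small $m$, each is at most $T\sqrt\lambda+Cm$. Choose $\lambda$ with $T\sqrt\lambda\le\delta/2$. Then choose $m$ with $Cm\le\delta/2$, and finally $L$ with $C_m/\sqrt L\le\delta/2$. ∎

**Quantifiers.** The catalog and classifier depend on $T$ and $\delta$, but not on $n$, $\alpha$ or $a$. The limiting coverage is arbitrarily small; we do not show that it can equal zero. The construction uses class-dependent offsets of the logit rows, which (1) does not remove before its first step. Section 2 is the case $T=3$, $\lambda=1/4$, $q=2/3$ of (4).

## 4 One cycle and convergence exclude this failure

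**Theorem 2 (Validity for a fixed classifier).** *Fix an iid law with positive class probabilities, a classifier, $\alpha\in(0,1)$ and $a\ge0$. Then*

$$
\liminf_{n\to\infty}\Pr\{Y_*\in C^{(T)}\}\ge1-\alpha
$$

*holds for $T=\infty$. It also holds for $T=1$ if $\mathbb E\,e^{2z_h(X)}<\infty$ for every $h$.*

We first reduce the problem to a comparison of two rows. Write $u=\log b$ and $p_j(x;u)\propto e^{z_j(x)+u_j}$. The true-label scores are ordered by

$$
S_i(u)=\log\sum_{j\ne Y_i}G_{ij}e^{u_j}-\log G_{iY_i}-u_{Y_i}.
$$

Put $\psi=S_1-S_2$. This function is $3$-Lipschitz and is unchanged when a constant is added to $u$. If $Y_1\ne Y_2$, then

$$
\partial\psi/\partial u_{Y_1}\le-1\quad\text{everywhere}.
\tag{8}
$$

Given the pooled labeled sample, let $u^h$ be the fit obtained when the target has class $h$. Define the reversal event

$$
\mathcal F=\Big\{Y_1\ne Y_2,\ \ \min_hN_h\ge2,\ \ \min_h\psi(u^h)\le0\le\max_h\psi(u^h)\Big\}.
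$$

**Lemma 3 (Reversals between classes).** *For every $T$, miscoverage is at most $K\alpha$. It is also at most*

$$
\alpha+K\sqrt{\Pr(\mathcal F)}+\Pr\{\min_hN_h<2\}.
$$

*Proof.* Let $\mathcal T_h$ consist of $\lfloor\alpha P\rfloor$ rows with the largest scores under $u^h$, breaking ties arbitrarily. Let $\mathcal R_h$ be the set of rows of class $h$. A row in $\mathcal R_h$ can be rejected as the target only if it lies in $\mathcal T_h$. By exchangeability, miscoverage is at most $P^{-1}\mathbb E\sum_h|\mathcal T_h\cap\mathcal R_h|$, where the sum is over classes whose fit is defined. This is at most $K\alpha$.

Now suppose all $N_h\ge2$, and put $D_h=(|\mathcal T_h\cap\mathcal R_h|-|\mathcal T_1\cap\mathcal R_h|)_+$. Then

$$
\sum_h|\mathcal T_h\cap\mathcal R_h|\le\alpha P+\sum_hD_h.
$$

The set $\mathcal T_h\setminus\mathcal T_1$ contains at least $D_h$ rows of class $h$. Since $|\mathcal T_h|=|\mathcal T_1|$, the set $\mathcal T_1\setminus\mathcal T_h$ contains at least $D_h$ rows of other classes. Each of the resulting $D_h^2$ pairs weakly reverses its order between $u^1$ and $u^h$.

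Setting $D_h=0$ when some count is below two, we have $\mathbb ED_h^2\le P^2\Pr(\mathcal F)$. Cauchy–Schwarz finishes the proof. ∎

For converged transport, take $u$ in $\mathcal H=\{u:\sum_ju_j=0\}$. Let $u^*$ solve $\mathbb E\,p(X;u^*)=\pi$. It is the unique minimizer on $\mathcal H$ of

$$
\mathbb E\log\sum_jp_j(X;0)e^{u_j}-\pi^\top u.
$$

Indeed, this function is strictly convex, and its slope at infinity in a nonzero direction $v\in\mathcal H$ is $\max_jv_j-\pi^\top v>0$. Its Hessian $H^*$ at $u^*$ satisfies

$$
v^\top H^*v=\sum_{j<k}\mathbb E[p_j(X;u^*)p_k(X;u^*)]\,(v_j-v_k)^2 .
\tag{9}
$$

Let $\gamma>0$ be the smallest eigenvalue of $H^*$ on $\mathcal H$.

**Proposition 4 (Small ball estimate).** *Fix $K$, positive $\pi$, and $a\ge0$. Allow the class-conditional feature laws and the classifier to change with $n$. If $\sqrt n\,\gamma\to\infty$, then $\Pr(\mathcal F)\to0$ for $T=\infty$.*

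The proof is in Appendix A.

*Proof of Theorem 2.* For $T=\infty$, the gap $\gamma$ is a positive constant. Apply Proposition 4 and Lemma 3.

For $T=1$, condition on rows $1$ and $2$ with $Y_1\ne Y_2$. Write $G_j=e^{z_j(X)}$ and $u_j^\circ=\log(\pi_j/\mathbb EG_j)$. The fits $u^h$ differ from each other by $O_p(1/n)$. The vectors $\sqrt n(u^h-u^\circ)$ therefore share one Gaussian limit, whose covariance is that of the centered vector

$$
I_j=\frac{\mathbf 1\{Y=j\}}{\pi_j}-\frac{G_j}{\mathbb EG_j}.
$$

If $\psi(u^\circ)\ne0$, the conditional probability of $\mathcal F$ tends to zero.

Otherwise put $v=\nabla\psi(u^\circ)$. This vector sums to zero and is nonzero by (8). For the nonempty proper set $J=\{j:v_j>0\}$,

$$
\mathbb E[v^\top I;\,Y\in J]
=\sum_{j\in J}v_j\frac{\mathbb E[G_j;\,Y\notin J]}{\mathbb EG_j}
+\sum_{j\notin J}|v_j|\frac{\mathbb E[G_j;\,Y\in J]}{\mathbb EG_j}>0 .
$$

So $v^\top I$ has positive variance. All the variables $\sqrt n\,\psi(u^h)$ converge jointly to the same nondegenerate normal variable. They have the same strict sign with probability tending to one.

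Dominated convergence gives $\Pr(\mathcal F)\to0$, and Lemma 3 applies. ∎

## 5 How much contrast does converged failure need?

Fix $K$, $\pi$, $\alpha$ and $a$. Let $W_n(\beta)$ be the supremum of $\Pr\{Y_*\notin C^{(\infty)}\}$ over all iid laws with label probabilities $\pi$ and all classifiers satisfying

$$
\max_jz_j(X)-\min_jz_j(X)\le\beta\quad\text{almost surely}.
$$

**Theorem 5 (The threshold is half of $\log n$).**

1. *For every positive $\pi$, if $e^{\beta_n}/\sqrt n\to0$, then $\limsup_nW_n(\beta_n)\le\alpha$.*

2. *Let $\pi$ be uniform and $s>0$. For iid standard normal $Z_1,\dots,Z_K$, put $R_s=\#\{j\ge2:Z_j<Z_1-s/\sqrt K\}$. Then*
$$
\liminf_nW_n\big(\log(s\sqrt n)\big)\ \ge\ \mathbb E\min\{1,(K\alpha-R_s)_+\}\ >\ \alpha .
$$

3. *For uniform $\pi$, if $e^{\beta_n}/\sqrt n\to\infty$, then $W_n(\beta_n)\to\min\{1,K\alpha\}$.*

*In particular, for uniform labels, $\limsup_nW_n(\beta_n)\le\alpha$ if and only if $e^{\beta_n}=o(\sqrt n)$.*

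*Proof.* **Part 1.** Let $j_0$ maximize $u_j^*$. The range condition gives $p_{j_0}(X;u^*)\ge e^{-\beta_n}/K$. Keep only the pairs containing $j_0$ in (9). For $v\in\mathcal H$,

$$
v^\top H^*v\ge\frac{e^{-\beta_n}}K\sum_k\pi_k(v_k-v_{j_0})^2\ge\frac{\pi_{\min}e^{-\beta_n}}K|v|^2 .
$$

Apply Proposition 4 and Lemma 3 to a sequence of laws and classifiers approaching the suprema.

**Part 2.** Start from the kernel used by Chopra (2026), $G_{ij}=r^{\mathbf 1\{Y_i=j\}}$, now with $r=s\sqrt n$. The true-label probability of class $j$ is increasing in $b_j$. Put

$$
B=\sum_jb_j,\qquad D_j=B+(r-1)b_j,\qquad \varepsilon_j=B/D_j,\qquad \Omega=\sum_jN_j/D_j .
$$

The column equations read

$$
Q_j-N_j=b_j\Omega-N_j\varepsilon_j.
\tag{10}
$$

The left side is bounded. Also $N_j\varepsilon_j\ge N_j/r\to\infty$ in probability. Hence $b_jD_j=(1+o_p(1))N_jB/\Omega$, so the numbers $b_jD_j$ are asymptotically equal. Because $D_j$ increases with $b_j$, the multipliers $b_j$ are asymptotically equal too. It follows that $\varepsilon_j=(1+o_p(1))K/r$.

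Let the target have class $h$, and put $\rho=P/(n+Ka)$. For $j\ne h$ we have $Q_j-Q_h=\rho(N_j-N_h+1)$. With $B$, $\Omega$ and $N_j$ held fixed, the right side of (10) is strictly increasing in $b_j$. Evaluating it at $b_h$ shows that $b_j-b_h$ has the sign of

$$
\begin{aligned}
(Q_j-N_j)-(b_h\Omega-N_j\varepsilon_h)
&=\rho+(\rho-1+\varepsilon_h)(N_j-N_h)\\
&\Longrightarrow\ 1+\frac{\sqrt K}s(Z_j-Z_h).
\end{aligned}
$$

The convergence is joint in $j$. The number of classes scoring above the target thus converges in law to $R_s$, and ties with other classes have vanishing probability.

To break ties within classes, take $X=(Y,U)$ with $U$ independent and uniform on $[0,1]$, and use

$$
z_j(X)=(\log r-\eta_nU)\mathbf 1\{Y=j\}.
$$

The converged fit is continuous in $G$, and there are finitely many count vectors for each $n$. A sufficiently small $\eta_n>0$ therefore preserves every strict comparison between classes. Within a class, scores increase strictly with $U$.

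The fraction of calibration scores at or above the target now converges in law to $(R_s+U')/K$, where $U'$ is uniform and independent of $R_s$. Miscoverage converges to

$$
\Pr\{R_s+U'<K\alpha\}=\mathbb E\min\{1,(K\alpha-R_s)_+\}.
$$

At $s=0$, the variable $R_0$ is uniform on $\{0,\dots,K-1\}$, and this expectation is $\alpha$. For $s>0$ we have $R_s\le R_0$. With positive probability, $R_s=0$ while $R_0=K-1$. The expectation is therefore strictly larger than $\alpha$.

**Part 3.** The function $W_n$ is nondecreasing in $\beta$. Letting $s\to\infty$ in Part 2 gives the lower bound, and Lemma 3 gives the upper bound. The final equivalence follows by applying Part 2 along a subsequence. ∎

**What this settles.** When $K\alpha\ge1$, a logit range of $\frac12\log n$ plus any divergent term already permits zero limiting coverage. Subtracting any divergent term rules out all asymptotic undercoverage, even for inaccurate classifiers. In particular, the boost in Chopra's converged construction cannot be made sublogarithmic. Our witness has vanishing logit variation within classes, whereas that construction keeps it fixed. We do not identify the threshold for that particular noisy family.

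## 6 Related work, limitations, and conclusion

The closest work is Chopra (2026). It identified the missing count mechanism, characterized exchangeable validity for common count transformations, and gave the diagonal kernel that Section 5 reanalyzes. Its fixed catalog collapse requires a classifier that sharpens with $n$, and its limits at fixed contrast require a growing catalog. Theorem 1 needs neither.

Stability arguments give approximate coverage after inflating the threshold, or under continuity conditions (Barber et al., 2021; Liang and Barber, 2023; see also Amann, 2025). In Theorem 1, changing one observation moves the scores by only $O_p(1/n)$, yet uninflated coverage collapses. Counting pairwise comparisons, as in Lemma 3, is familiar from the jackknife+ analysis. The tuning bias bounds of Zeng et al. (2025) concern scores fitted without the query row.

Central limit theorems for Sinkhorn potentials at a fixed cost are known (González-Sanz et al., 2022). Proposition 4 allows the Hessian to degenerate and uses a volume comparison instead of a normal approximation. Weighting by a Jacobian determinant follows the idea of exact density formulas for M-estimators (Skovgaard, 1990).

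**Scope.** All results concern one query, iid sampling, a catalog fixed as $n$ grows, and the negative probability score. They do not address the large query batches and stratified splits of the released Conf-OT benchmark. The example in Theorem 1 is finely tuned and has many classes. It rules out a general guarantee, but does not suggest that typical models fail. Theorem 5 locates the transition without determining the exact worst case inside its bounded window.

Within this scope, the number of cycles decides whether sampling noise must hide the missing count. For fixed bounded logits it must at one cycle and at convergence. At every cycle count between them, it need not.

## Appendix A. Full proof of the small ball estimate

Condition on rows $1$ and $2$, with different labels. All estimates will be uniform in these rows. Constants $c,C,C_1,C_2$ depend only on $K$, $\pi$ and $a$. Fix $\Lambda\ge1$ and put

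$$
R=\Lambda\sqrt n,\qquad\Delta=\frac1{n\gamma}.
$$

We show that a reversal forces the fit into a slab of width $O(\Delta)$, while varying the class counts by order $R$ moves the fit by order $R/n$ in every direction.

### A.1 Continuous class counts

For each class $h$, take an independent iid stream $X_{h,1},X_{h,2},\dots$ from its conditional feature law. The other $n-1$ pooled rows can be represented by the first $N_h'$ entries of each stream. Here $N'\sim\operatorname{Multinomial}(n-1,\pi)$ is independent of the streams.

For positive real $\nu\in\mathbb R^K$, define

$$
\Xi(u;\nu)=\sum_h\int_0^{\nu_h}\{e_h-p(X_{h,\lceil s\rceil};u)\}\,ds,
\qquad H(u;\nu)=-D_u\Xi(u;\nu).
$$

The matrix $H$ has the form (9), with the expectation replaced by this weighted sum. The convexity argument used for $u^*$ shows that $\Xi(\cdot\,;\nu)$ has a unique zero $u(\nu)\in\mathcal H$.

For a nonempty proper set $S$ of classes, define the *leak* of a class $h$ row as the probability it sends across the cut. This is $\sum_{j\notin S}p_j$ if $h\in S$, and $\sum_{j\in S}p_j$ otherwise. Let $I_{h,S}(u;\nu_h)$ be the leak integrated along stream $h$ up to $\nu_h$. Then

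$$
\Xi_S:=\sum_{j\in S}\Xi_j=\sum_{h\in S}I_{h,S}-\sum_{h\notin S}I_{h,S}.
\tag{11}
$$

Let $q_{h,S}$ be the mean leak of class $h$ at $u^*$. The population equation gives

$$
\sum_{h\in S}\pi_hq_{h,S}=\sum_{h\notin S}\pi_hq_{h,S}=:f_S.
$$

Every leak is at least $(\sum_{j\in S}p_j)(\sum_{j\notin S}p_j)$. Therefore

$$
2f_S\ge\mathbf 1_S^\top H^*\mathbf 1_S\ge\gamma/2.
\tag{12}
$$

### A.2 A regular event

Let $\mathcal G(\epsilon)$ be the event that the following hold for every $\nu$ with $|\nu-n\pi|_\infty\le2R$, and all $h$ and $S$:

- **(a)** $|\Xi(u^*;\nu)|\le\epsilon n\gamma$.
- **(b)** $(1-\epsilon)nH^*\preceq H(u^*;\nu)\preceq(1+\epsilon)nH^*$.
- **(c)** $|I_{h,S}(u^*;\nu_h)-I_{h,S}(u^*;n\pi_h)-(\nu_h-n\pi_h)q_{h,S}|\le\epsilon Rf_S$.

For fixed $\epsilon$ and $\Lambda$, its probability tends to one.

For (a), the vector $\Xi(u^*;n\pi)$ is centered and is $O_p(\sqrt n)$. Changing $\nu$ adds $O(R)$. Both terms are $o_p(n\gamma)$.

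For (b), conjugate by $(H^*)^{-1/2}$ on $\mathcal H$. A single row's contribution is then positive semidefinite, has norm at most $1/\gamma$, and has the identity as its population mean. Its squared Frobenius norm has mean at most $K/\gamma$. The total deviation is $O_p(\sqrt{n/\gamma})+O(R/\gamma)=o_p(n)$.

For (c), a leak has variance at most $q_{h,S}\le Cf_S$. Rounding $\nu_h$ costs $O(1)$. Kolmogorov's maximal inequality bounds the failure probability by $C/(\epsilon^2Rf_S)$, which tends to zero by (12).

Replacing one entry in each stream changes the quantities in (a) and (c) by $O(1)$, and the conjugated matrix in (b) by $O(1/\gamma)$. So for large $n$:

> If $\mathcal G(\epsilon)$ holds, then $\mathcal G(2\epsilon)$ holds after any such replacement. (13)

Take $\epsilon$ sufficiently small, depending only on $K$ and $\pi$. Until Section A.5, work on $\mathcal G(2\epsilon)$ with $n$ large and all count vectors within $2R$ of $n\pi$ in the maximum norm.

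Moving from $u^*$ to $u$ multiplies each probability by a factor between $e^{-2|u-u^*|}$ and $e^{2|u-u^*|}$. Hence

$$
cnH^*\preceq H(u;\nu)\preceq CnH^*\qquad\text{for }|u-u^*|\le1.
\tag{14}
$$

Integrating along the ray from $u^*$ gives

$$
|\Xi(u;\nu)-\Xi(u^*;\nu)|\ge cn\gamma\min\{1,|u-u^*|\}.
$$

By (a), every $u$ with $|\Xi(u;\nu)|\le\epsilon n\gamma$ thus lies within $C\epsilon$ of $u^*$. This includes $u(\nu)$. Another use of (14) shows, for all such $u$, that

$$
|u-u(\nu)|\le C\Delta\,|\Xi(u;\nu)|.
\tag{15}
$$

In particular, $u(\nu)$ is Lipschitz in $\nu$ with constant $C\Delta$.

The quotas of each fit $u^h$ differ from $N'$ by a bounded vector, and rows $1$ and $2$ contribute bounded vectors. Hence $|\Xi(u^h;N')|\le C$. By (15), a reversal implies

$$
|\psi(u(N'))|\le C_1\Delta.
\tag{16}
$$

### A.3 Counts move the fit in every direction

Let

$$
\mathcal B_R=\Big\{\nu:\sum_h\nu_h=n,\ |\nu-n\pi|_\infty\le R\Big\}.
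$$

Boundaries and volumes of these sets are taken within their $(K-1)$-dimensional hyperplane.

The map $\nu\mapsto u(\nu)$ is injective on $\mathcal B_{2R}$. Indeed, if $\nu\ne\nu'$, the set $S=\{h:\nu_h>\nu_h'\}$ is nonempty and proper. By (11), $\Xi_S(u;\nu)>\Xi_S(u;\nu')$ for every $u$, so the two zeros differ.

Now take $\nu\in\mathcal B_R$ and $\nu'\in\partial\mathcal B_{2R}$, with fits $u$ and $u'$. The numbers $\delta_h=(\nu_h-\nu_h')/\pi_h$ have $\pi$-weighted mean zero and range at least $R$. Some cut therefore satisfies

$$
\min_{h\in S}\delta_h-\max_{h\notin S}\delta_h\ge R/K.
$$

By (11), condition (c), and the definition of $f_S$,

$$
\Xi_S(u^*;\nu)-\Xi_S(u^*;\nu')\ge(1/K-C\epsilon)Rf_S.
$$

Each leak increment in this difference has absolute value at most $CRf_S$. Replacing $u^*$ by $u$ multiplies it by $1+O(\epsilon)$. For small $\epsilon$, using $\Xi(u;\nu)=\Xi(u';\nu')=0$, we obtain

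$$
\frac{Rf_S}{2K}\le\Xi_S(u;\nu)-\Xi_S(u;\nu')=\Xi_S(u';\nu')-\Xi_S(u;\nu').
$$

Any matrix $H$ of the form (9) satisfies $|\mathbf 1_S^\top Hv|\le2|v|\,\mathbf 1_S^\top H\mathbf 1_S$. By (12) and (14), the last expression is therefore at most $Cnf_S|u-u'|$. Cancelling $f_S$ gives

$$
|u-u'|\ge cR/n.
$$

By invariance of domain, the image of the interior of $\mathcal B_{2R}$ is open in $\mathcal H$. Its boundary lies in $u(\partial\mathcal B_{2R})$. After decreasing $c$, we conclude that $u(\mathcal B_{2R})$ contains the ball of radius $cR/n$ around every point of $u(\mathcal B_R)$.

### A.4 Comparing volumes

For a constant $C_2$ fixed below, define

$$
\mathcal W=\{u\in u(\mathcal B_R):|\psi(u)|\le C_2\Delta\}.
$$

By (8), translates of $\mathcal W$ by successive multiples of $3C_2\Delta(e_{Y_1}-\mathbf 1/K)$ are disjoint. At least $cR/(n\Delta)=cR\gamma$ of them lie in $u(\mathcal B_{2R})$. Thus

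$$
\operatorname{vol}(\mathcal W)\le\frac C{R\gamma}\operatorname{vol}\big(u(\mathcal B_{2R})\big).
\tag{17}
$$

Where no $\nu_h$ is an integer, the derivative of $u(\nu)$ on $\mathcal H$ is $H^{-1}(I-\Pi)^\top$. Here $\Pi$ is the stochastic matrix whose row $h$ is $p(X_{h,\lceil\nu_h\rceil};u(\nu))$.

The matrix $(I-\Pi)^\top$ maps $\mathbb R^K$ into $\mathcal H$. Its determinant on $\mathcal H$ is therefore the sum of its principal minors of order $K-1$. By the directed matrix tree theorem (Chaiken, 1982), this sum equals the sum, over rooted spanning trees directed toward the root, of the product of the entries of $\Pi$ along the edges. It is a polynomial of degree $K-1$ with nonnegative coefficients. Evaluating it at $u^*$ instead of $u(\nu)$ changes it by at most a constant factor.

Let $J(\nu)$ be its value at $u^*$, divided by the expectation of that value. This expectation does not depend on $\nu$. Together with (14), we have

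$$
c\,\kappa_nJ(\nu)\le|\det Du(\nu)|\le C\kappa_nJ(\nu),\qquad\mathbb EJ(\nu)=1,
\tag{18}
$$

for a deterministic $\kappa_n>0$.

Let $\mathcal N$ be the set of integer vectors $k$ with total $n-1$ and $|k-n\pi|_\infty\le R-1$. The cells

$$
k+\Big\{s:s_h>0,\ \sum_hs_h=1\Big\},\qquad k\in\mathcal N,
$$

are disjoint subsets of $\mathcal B_R$ with a common volume depending only on $K$. On the cell of $k$, the function $J$ has a constant value $J_k$, determined by the entries $X_{h,k_h+1}$.

Define $E_k=\{|\psi(u(k))|\le C_1\Delta\}$. By (15), we can choose $C_2$ so that, on $E_k$, the whole cell maps into $\mathcal W$. The change of variables formula for injective Lipschitz maps, with (17) and (18), now gives

$$
\mathbf 1_{\mathcal G(2\epsilon)}\sum_{k\in\mathcal N}\mathbf 1_{E_k}J_k\le\frac C{R\gamma}\int_{\mathcal B_{2R}}J(\nu)\,d\nu .
\tag{19}
$$

### A.5 Removing the Jacobian weight

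Fix $k$, and replace the entries $X_{h,k_h+1}$ by independent copies. This preserves the law of the streams. It also leaves $E_k$ unchanged, because $u(k)$ uses only earlier entries.

The new value of $J_k$ has mean one and is independent of the original streams. By (13), the new streams satisfy $\mathcal G(2\epsilon)$ whenever the original streams satisfy $\mathcal G(\epsilon)$. Hence

$$
\mathbb E\big[\mathbf 1_{\mathcal G(2\epsilon)}\mathbf 1_{E_k}J_k\big]\ge\Pr\big(E_k\cap\mathcal G(\epsilon)\big).
$$

Taking expectations in (19) yields

$$
\sum_{k\in\mathcal N}\Pr\big(E_k\cap\mathcal G(\epsilon)\big)\le\frac{CR^{K-2}}\gamma .
$$

Stirling's formula gives $\max_k\Pr\{N'=k\}\le Cn^{-(K-1)/2}$. Chebyshev's inequality gives $\Pr\{N'\notin\mathcal N\}\le C/\Lambda^2$. Since $N'$ is independent of the streams, (16) implies

$$
\Pr(\mathcal F)\le\frac C{\Lambda^2}+\Pr\big(\mathcal G(\epsilon)^c\big)+\frac{C\Lambda^{K-2}}{\sqrt n\,\gamma}.
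$$

Let $n\to\infty$, and then let $\Lambda\to\infty$. This proves Proposition 4. ∎
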